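# Competition with Unrestricted Spectrum Tariffs: A Sharp Share Threshold for Per-Hertz Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how concentrated a spectrum market can become before an operator stops wanting to sell by the hertz. We start from the leasing and pricing game of Duan, Huang, and Shou, take a continuum of users with observable characteristics, and let an operator deviate to any tariff. An overloaded operator scales down all demands pro rata instead of refusing users. When users value their Shannon rates equally, the market-clearing price per hertz withstands every tariff if and only if no operator holds more than half of the spectrum. For heterogeneous concave utilities under regularity and curvature conditions, which cover arbitrarily weighted Shannon rates, no operator with a share of at most $2\sqrt\kappa/(1+\sqrt\kappa)^2$ can gain. Here $\kappa$ is the ratio of the largest to the smallest demand elasticity. For every $\kappa$, no anonymous overload rule can guarantee a larger share. With equally valued Shannon rates and at least three operators of equal cost, the Cournot outcome is the unique equilibrium outcome with deterministic leases of the per-hertz game, and its price withstands every tariff.

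## I. Introduction

Dynamic spectrum leasing lets secondary operators rent bandwidth from its owners and resell it to users. Duan, Huang, and Shou [1] model this market as a three-stage game. Operators lease bandwidth, then post prices per hertz, and finally each user buys from a single operator. At their equilibria one price clears the market, and all users obtain the same signal-to-noise ratio (SNR).

Billing by the hertz is an assumption of that model. An operator that is a user's only supplier could also charge a subscription fee, sell fixed plans, or limit its membership. We ask *when an operator that may use any tariff is content with the market-clearing price per hertz.*

The answer depends on how an operator treats excess demand, even though there is none in equilibrium. In [1], a full operator refuses further users. Those users are then captive, and any competitor, however small, profits from charging them a fee. We study the alternative in which an operator admits everyone and divides its band pro rata. A deviating operator can then weaken its customers' outside option only by crowding its rivals, and it must absorb the bandwidth that this frees.

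Our main results are the following.

- *Majority threshold*: For the Shannon-rate users of [1] under pro-rata sharing, an operator can gain from some tariff if and only if it holds more than half of the leased spectrum. The threshold does not depend on the total bandwidth, the powers, or the channel gains (Theorem 2).

- *Heterogeneous users*: For utilities satisfying Assumption 1, pro-rata sharing protects the clearing price against every operator or cartel whose share is at most
$$\theta^*(\kappa)=\frac{2\sqrt\kappa}{(1+\sqrt\kappa)^2},$$
where $\kappa$ is the ratio of the extreme demand elasticities at that price (Theorem 4). For weighted Shannon rates, three equal operators suffice whenever no SNR exceeds 34 dB.

- *Optimality of pro-rata sharing*: For each $\kappa$ there is a population of weighted Shannon users for which every share above $\theta^*(\kappa)$ admits a profitable tariff under every anonymous overload rule (Theorem 5).

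- *Leasing equilibrium*: For the Shannon-rate users of [1] under pro-rata sharing and per-hertz prices, every equilibrium with deterministic leases is Cournot. One exists whenever there are at least three operators and their costs are equal. We give the exact condition on costs under which the Cournot price withstands all tariffs (Theorem 3).

Section II sets up the model. Section III solves it for the users of [1], and Section IV collects the conclusions. Section V treats general utilities, Section VI compares overload rules, and Section VII concludes. Proofs are in the Appendix.

### A. Related Work

The closest work is by Peck [2]. He studies capacity-constrained sellers who compete in mechanisms for multi-unit buyers, each of whom visits one seller. He shows that fixed per-unit prices at the competitive level form an equilibrium when there are sufficiently many sellers of equal capacity, and he computes examples with few sellers. The insight that a linear price can survive competition in mechanisms, because a small overload costs a rival's customers very little, should be credited to him.

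We add an explicit and sharp threshold, allow unequal capacities, and identify an overload rule that is optimal in the worst case. To our knowledge these results are new. The information assumptions differ: Peck's buyers have private types, while our operators observe user classes. This enlarges the set of deviations, but it also lets rivals ration according to true demands. Earlier studies of fees at shared facilities include [3] and [4]. Recent work on competition in mechanisms for a single unit-demand buyer includes [5].

Our leasing analysis follows Kreps and Scheinkman [6], who obtain the Cournot outcome for a duopoly with concave demand and efficient rationing. The role of the rationing rule is studied in [7] and [8]. Herk [9] obtains Cournot behavior when switching costs keep some buyers away from a crowded seller. Our argument about the highest price in a mixed equilibrium is adapted from this literature; see [10] for oligopoly. These papers allow only linear prices.

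## II. Network Model

There are $N\ge2$ operators. In Stage I, operator $i$ leases $B_i\ge0$ at unit cost $C_i>0$. In Stage II, the operators with positive leases post prices $p_i>0$ per hertz. In Stage III, each user subscribes to one operator.

Users belong to finitely many classes, which the operators observe. Class $k$ is a continuum of mass $n_k>0$. A member who receives bandwidth $w$ and pays $T$ has payoff $u_k(w)-T$. We call the users *standard* if
$$u_k(w)=w\ln(1+g_k/w),\tag{1}$$
where $g_k>0$ is received power divided by noise density, so that $g_k/w$ is the SNR. This is the general SNR model of [1].

Let $d_k(p)$ maximize $u_k(w)-pw$, and let $B=\sum_iB_i$. The *clearing price* $p^*$ solves $\sum_kn_kd_k(p^*)=B$.

**Definition 1 (Pro-Rata Sharing).** An operator admits every user who chooses it. If their total demand exceeds its lease, it multiplies all demands by the common factor that exhausts the lease. Users pay for the bandwidth they receive.

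For standard users this rule equalizes the subscribers' SNRs and maximizes an overloaded operator's total rate. It applies throughout, except in Section VI.

**Table I. Key Notations**

| Notation | Meaning |
|---|---|
| $B_{-i}=B-B_i$ | Bandwidth of the rivals of operator $i$ |
| $\theta_i=B_i/B$ | Spectrum share of operator $i$ |
| $R_i$ | Expected revenue of operator $i$ |
| $d_k=d_k(p^*)$ | Demand of a class-$k$ user at the clearing price |
| $\varepsilon_k$ | Price elasticity of that demand |
| $\kappa$ | $\max_k\varepsilon_k/\min_k\varepsilon_k$ |

## III. Backward Induction of the Three-Stage Game

This section concerns standard users. We measure bandwidth in units of $G=\sum_kn_kg_k$, so that $G=1$. A user with bandwidth $g_kx$ has rate $g_ku(x)$, where $u(x)=x\ln(1+1/x)$. The inverse demand and its derivative are
$$P(x)=\ln\Big(1+\frac1x\Big)-\frac1{1+x},\qquad P'(x)=-\frac1{x(1+x)^2}.$$
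Thus $p^*=P(B)$. Put $d=P^{-1}$, and let
$$v(p)=u(d(p))-p\,d(p)=\frac{d(p)}{1+d(p)}$$
be the payoff per unit of $g_k$ of an unrationed user. The elasticity of demand at quantity $x$ is
$$\varepsilon(x)=(1+x)^2P(x)=\sum_{j\ge0}\frac{(1+x)^{-j}}{j+2}.\tag{2}$$
It decreases strictly from $\infty$ to $1/2$. It equals $1$ at $B_{th}\approx0.462$, the threshold found in [1]. Also $p\,d(p)\to0$ both as $p\to0$ and as $p\to\infty$.

### A. Users' Subscriptions in Stage III

In a *user equilibrium*, no user gains by changing operators. A cheap operator attracts users until crowding cancels its price advantage.

For $0\le q\le p$ with $p>0$, let $\xi(q,p)$ be the smallest solution $x$ of
$$u(x)-qx=v(p).$$
This ration at price $q$ is as good as unrationed service at price $p$. The function $\xi$ increases strictly in $q$ and decreases strictly in $p$, and $\xi(p,p)=d(p)$.

**Proposition 1.** *A user equilibrium exists at every price vector. In each one, the operators that post price $p$ jointly sell the smaller of their total lease and*
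$$Z(p)=d(p)\Big(1-\sum_{j:\,p_j<p}\frac{B_j}{\xi(p_j,p)}\Big)^+\le\Big(d(p)-\sum_{j:\,p_j<p}B_j\Big)^+.\tag{3}$$

The proof is in Appendix A. The right side of (3) is the residual demand under efficient rationing. Sharing therefore punishes a high price at least as much as the rule of [6] does.

### B. Operators' Prices and Tariffs in Stage II

We begin with per-hertz prices.

**Game 1 (Pricing Game).** The players are the operators with positive leases. Each chooses a distribution over positive prices. Its payoff is its expected revenue at a user equilibrium.

**Theorem 1.** *For standard users, Game 1 has an equilibrium for some selection of user equilibria. If $B_i-B_{-i}\le B_{th}$ for every $i$, its only equilibrium, pure or mixed, is that all operators post $p^*$.*

The proof is in Appendix B. In [1], a duopoly has a pure pricing equilibrium only on the triangle $B_1+B_2\le B_{th}$. With sharing it has one on the whole strip $|B_1-B_2|\le B_{th}$.

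Now let operator $i$, with $0<\theta_i<1$, use any tariff while its rivals post $p^*$. Suppose that masses $\ell=(\ell_k)$ of users are left to the rivals. These users move until the rivals' scaling factors agree. A class-$k$ user among them receives bandwidth and payoff
$$W_k(\ell)=d_k\min\Big\{1,\frac{B_{-i}}{\sum_j\ell_jd_j}\Big\},\qquad U_k(\ell)=u_k(W_k(\ell))-p^*W_k(\ell).\tag{4}$$

**Definition 2 (Deviation).** A deviation of operator $i$ specifies a mass $m_k\in[0,n_k]$, a bandwidth $w_k\ge0$, and a payment $T_k$ for each class, such that
$$\sum_km_kw_k\le B_i,\qquad u_k(w_k)-T_k\ge U_k(n-m)\ \text{ whenever }m_k>0.\tag{5}$$
It is *profitable* if $\sum_km_kT_k>p^*B_i$.

This covers all tariffs, including nonlinear, personalized, randomized, and load-dependent ones. Given any tariff and any resulting user equilibrium, average the subscribers' bandwidths and payments within each class. By concavity, the averages satisfy (5) and give the same revenue.

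Conversely, given a profitable deviation, the operator can lower each $T_k$ slightly and offer the plan to a designated mass $m_k$ of users. Refusals only lower (4), so each of these users strictly prefers to accept.

**Definition 3 (Tariff-Proofness).** The clearing price is tariff-proof if no operator has a profitable deviation.

A sole operator always has one, since it can charge $u_k(d_k)>p^*d_k$ for bandwidth $d_k$.

**Theorem 2.** *For standard users under pro-rata sharing, operator $i$ has a profitable deviation if and only if $\theta_i>1/2$.*

This follows from Theorems 4 and 5; see Appendix E. For intuition, suppose that operator $i$ pushes a small demand $z$ onto its rivals. Their users are rationed by a fraction of about $z/B_{-i}$, so it can raise its own charges in proportion to $(z/B_{-i})^2$. Its own users must absorb a surplus fraction of about $z/B_i$, which costs it in proportion to $(z/B_i)^2$. The two constants of proportionality agree, so small deviations pay when $B_i>B_{-i}$. The theorem shows that otherwise no deviation pays, however large.

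### C. Operators' Leases in Stage I

We now consider subgame-perfect equilibria of the three-stage game with per-hertz prices. Leases are deterministic, prices may be mixed, and the total lease is unconstrained. Order the costs so that $C_1\le\dots\le C_N$, and put
$$\sigma_i(Q)=\big[\varepsilon(Q)-C_i(1+Q)^2\big]^+.$$
Each $\sigma_i$ falls continuously from $\infty$ to $0$, and strictly while it is positive. The *Cournot leases* are
$$B_i^c=Q^c\sigma_i(Q^c),\qquad\text{where }\sum_i\sigma_i(Q^c)=1.\tag{6}$$
Define $Q_1$ by $\sigma_1(Q_1)=1/2$, and put $\Delta=1/\big(2(1+Q_1)^2\big)$. The number $\Delta$ depends only on $C_1$.

**Theorem 3.** *For standard users under pro-rata sharing, the following hold.*

- *Uniqueness: Every equilibrium with deterministic leases has the leases (6) and the clearing price.*
- *Existence: Such an equilibrium exists if*
$$B_1^c\le B_{th}+\sum_{j\ge3}B_j^c.\tag{7}$$
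*This holds whenever $N\ge3$ and the costs are equal. If $N=2$ and the common cost is sufficiently small, no such equilibrium exists.*
- *Tariff-proofness: The clearing price at the leases (6) is tariff-proof if and only if*
$$\sum_{j\ge2}\big[\Delta-(C_j-C_1)\big]^+\ge\Delta.\tag{8}$$

The proof is in Appendix C. The last item concerns tariff deviations at the Cournot leases. After other leases, the operators play Game 1.

## IV. Equilibrium Summary

Table II lists the main cases of Theorem 3.

**Table II. Standard Users under Pro-Rata Sharing**

| Market | Equilibrium with deterministic leases | Cournot price tariff-proof? |
|---|---|---|
| $N=2$, equal costs | Exists if $B_1^c\le B_{th}$; none for small costs | Yes |
| $N=2$, unequal costs | Exists if $B_1^c\le B_{th}$ | No |
| $N=3$ | Exists if $B_1^c\le B_{th}+B_3^c$ | Iff $C_2=C_1$ or $C_2+C_3-2C_1\le\Delta$ |
| $N\ge3$, equal costs | Always exists | Yes |

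**Observation 1.** *With standard users and fixed leases, a merger of two out of four equal operators preserves tariff-proofness. A merger of two out of three destroys it.*

The merged shares are $1/2$ and $2/3$, so Theorem 2 applies.

**Observation 2.** *A profitable deviation leaves the rivals' revenues unchanged and harms their subscribers. Users as a whole lose at least what the deviator gains.*

By identity (12) below, a profitable deviation must overload the rivals, who therefore still sell out. The last claim holds because the clearing allocation maximizes the total rate.

For example, take $B_1=0.7$ and $B_2=0.3$. By Theorem 1, the only equilibrium in per-hertz prices is $p^*=\ln2-1/2$, and operator 1 earns about $0.135$. If it serves only half of each class, the payoff at its rival falls from $0.5g_k$ to about $0.473g_k$. By selling its whole band in fixed plans that match this payoff, operator 1 earns about $0.141$.

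## V. Equilibrium Analysis under General Utilities

Standard users all have the same elasticity. When elasticities differ, a deviator can choose its clientele. It can charge inelastic users, who suffer most from rationing at a rival, and place its surplus bandwidth with elastic users. We now bound what this selection can achieve. Equation (4) and Definitions 2 and 3 apply unchanged.

**Assumption 1.**

1. Each $u_k$ is continuous on $[0,\infty)$ with $u_k(0)=0$, and is twice continuously differentiable on $(0,\infty)$ with $u_k''<0$.
2. There is a clearing price $p^*>0$ at which every $d_k$ is positive.
3. Each $w^3|u_k''(w)|$ is nondecreasing in $w$.
4. Each elasticity $\varepsilon_k=p^*/(d_k|u_k''(d_k)|)$ is at least $1/4$.

For increasing utilities the last condition is automatic, since
$$p^*\ge\int_{d_k}^\infty|u_k''(w)|\,dw\ge \tfrac12d_k|u_k''(d_k)|.$$

The assumption covers *weighted Shannon users*, with $u_k(w)=a_kw\ln(1+g_k/w)$ and arbitrary $a_k>0$. For them $w^3|u_k''(w)|=a_k\big(g_kw/(g_k+w)\big)^2$, and a user with SNR $s$ has elasticity $\varepsilon(1/s)$.

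It also covers the high SNR utility $w\ln(g_k/w)$ of [1] when $p^*\ge1/4$, because then $\varepsilon_k=p^*$. All the high SNR leasing equilibria of [1] have $p^*\ge1$.

**Theorem 4.** *Under Assumption 1 and pro-rata sharing, an operator has no profitable deviation if its share is at most*
$$\theta^*(\kappa)=\frac{2\sqrt\kappa}{(1+\sqrt\kappa)^2}.$$
*The same holds for a cartel that pools its bandwidth and revenue and has at most this total share.*

The proof is in Appendix D. The threshold declines slowly: $\theta^*(1)=1/2$, $\theta^*(4)=4/9$, and $\theta^*(9)=3/8$. With $N$ equal leases, the clearing price is tariff-proof whenever
$$N\ge1+\frac12\Big(\sqrt\kappa+\frac1{\sqrt\kappa}\Big).\tag{9}$$

For $N=3$ this reads $\kappa\le7+4\sqrt3\approx13.93$. A weighted Shannon user whose SNR is at most 34 dB has elasticity between $1/2$ and $6.9$. Three equal operators therefore suffice for every such population.

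## VI. Impact of the Overload Rule

Could a better scheduler protect the clearing price against larger operators? We let the rivals coordinate, randomize, and tailor their rule to the population.

**Definition 4 (Anonymous Overload Rule).** An anonymous overload rule assigns to every vector $\ell$ of masses left to the rivals a random bandwidth $W_k(\ell)\in[0,d_k]$ for each class, with $\sum_k\ell_k\,\mathbb EW_k(\ell)\le B_{-i}$.

The rule describes the outcome once the users have sorted themselves among the rivals. Users subscribe before any lottery is drawn. Anonymity means that a user's treatment depends only on her class and on $\ell$. In (5) we now take $U_k=\mathbb E[u_k(W_k)-p^*W_k]$. After a slight reduction of the payments, acceptance by the designated users is again a strict equilibrium.

**Theorem 5.** *In each of the following cases, operator $i$ has a profitable deviation under every anonymous overload rule.*

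- *(a) Assumption 1 holds and $\theta_i>1/2$.*
- *(b) Assumption 1 holds, $\theta_i=1/2$, and $\kappa>1$.*
- *(c) $\theta_i>\theta^*(\kappa)$, and the users form a certain two-class weighted Shannon population with elasticity ratio $\kappa$. Such a population exists for every $\kappa\ge1$ and $B>0$.*

The proof is in Appendix E. By Theorem 4 and part (c), $\theta^*(\kappa)$ is exactly the largest share that an anonymous rule can tolerate over all populations with ratio $\kappa$ that satisfy Assumption 1. Pro-rata sharing attains it, and the bound (9) cannot be improved.

Theorem 4 and parts (a) and (b) also settle the duopoly. For weighted Shannon users, some anonymous rule makes the clearing price tariff-proof if and only if the two leases are equal and all users have the same SNR. The equal-SNR property, which [1] presents as fairness, is thus needed for per-hertz pricing to survive in a duopoly.

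Two familiar alternatives guarantee no positive share.

**Proposition 2.** *Consider standard users.*

- *(a) Suppose that full operators refuse further users, who may then buy elsewhere, as in [1]. Then every operator with a positive lease can earn more than $p^*B_i$.*
- *(b) Suppose that the rivals use max-min fair sharing, so that $W_k=\min\{d_k,\bar w\}$ with the largest feasible cap $\bar w$. Then for every $\theta_i\in(0,1)$ there is a population for which operator $i$ has a profitable deviation.*

The proof is in Appendix F.

## VII. Conclusion and Future Work

Under pro-rata sharing, per-hertz pricing withstands all tariffs as long as spectrum holdings are not too concentrated. For standard users the limit is exactly one half. Under Assumption 1 the worst-case limit is $2\sqrt\kappa/(1+\sqrt\kappa)^2$, and no anonymous overload rule improves on it.

Several questions remain. We have not described the other equilibria of the game with unrestricted tariffs, in particular those with a majority operator. If demands are private, users of an overloaded operator may overstate them, and the best threshold among incentive-compatible rules is unknown to us. One could also allow finitely many users and channel gains that depend on the operator, as in [11].

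## Appendix

### A. Proof of Proposition 1

Let the *load* $G_j$ be the total of $g_k$ over the subscribers of operator $j$. Per unit of $g_k$, they receive bandwidth $x_j=\min\{d(p_j),B_j/G_j\}$ and payoff $V_j=u(x_j)-p_jx_j$. This payoff is positive, continuous in $(p_j,G_j)$, and nonincreasing in $G_j$. User equilibria are the maximizers of the concave function $\sum_j\int_0^{G_j}V_j$ over the simplex $\sum_jG_j=1$, so one exists.

Write the common equilibrium payoff as $v(\lambda)$. There are three kinds of operators.

- If $p_j>\lambda$, operator $j$ is empty.
- If $p_j<\lambda$, it has load $B_j/\xi(p_j,\lambda)$ and sells out.
- If $p_j=\lambda$, it has load at most $B_j/d(\lambda)$ and sells $G_jd(\lambda)$.

The value $\lambda$ is unique, because a larger value would strictly increase every positive load.

Consider the operators posting $p$, with total lease $B'>0$. If $p=\lambda$, they receive all the load not taken by cheaper operators, and sell $Z(p)\le B'$. If $p<\lambda$, they sell out, and monotonicity of $\xi$ gives
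$$1\ge\sum_{p_j<p}\frac{B_j}{\xi(p_j,p)}+\frac{B'}{d(p)},$$
so $Z(p)\ge B'$. If $p>\lambda$, they sell nothing, and
$$1\le\sum_{p_j\le\lambda}\frac{B_j}{\xi(p_j,\lambda)}\le\sum_{p_j<p}\frac{B_j}{\xi(p_j,p)},$$
so $Z(p)=0$. The inequality in (3) follows from $\xi(p_j,p)\le d(p)$. ∎

### B. Proof of Theorem 1

Steps 1 to 3 apply to every equilibrium of Game 1, at any leases.

*1) Every operator earns $R_i\ge p^*B_i$.* Let $\underline p\ge0$ be the infimum of the supports, and suppose that $\underline p<p^*$. As $p\downarrow\underline p$, we have $\xi(\underline p,p)\to d(\underline p)>B$, where $d(0)=\infty$. Choose $p'>\underline p$ with $\xi(\underline p,p')>B$. Then $d(p')>B$, and (3) gives
$$Z(p')\ge B-\sum_{p_j<p'}B_j.$$
So any operator posting $p'$ sells out. Lower prices earn strictly less and are never used, which contradicts the definition of $\underline p$. Hence all prices are at least $p^*$. Posting $p^*$ then sells out, because $Z(p^*)=B$.

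*2) Unless all operators post $p^*$ surely, there is an operator $i$ with*
$$R_i\le xP(x+B_{-i})\quad\text{for some }x\in(0,B_i).\tag{10}$$
The supports are bounded, since $R_i>0$ and $p\,d(p)\to0$ as $p\to\infty$. Let $\bar p>p^*$ be their largest point. Let $A$ be the set of operators with an atom at $\bar p$. Write $Z_i(p)$ for $Z(p)$ computed from the prices of the rivals of $i$. It is nonincreasing in $p$.

Suppose that $|A|\ge2$, and let $i\in A$. At a price just below $\bar p$ that is not an atom of any rival, operator $i$ sells at least $\min\{B_i,Z_i(\bar p)\}$. At $\bar p$ it sells at most this amount. Since $\bar p$ is optimal, it sells exactly this amount there, almost surely.

Condition on the event that all members of $A$ post $\bar p$, which has positive probability. Their common residual demand $Z$ depends only on the prices outside $A$. By Proposition 1 and $d(\bar p)<B$, almost surely
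$$\sum_{i\in A}\min\{B_i,Z\}\le Z<\sum_{i\in A}B_i.$$
As $|A|\ge2$, this forces $Z=0$. Prices are independent, and lower prices inside $A$ can only reduce $Z_i(\bar p)$. Thus $R_i=0$ for $i\in A$, contradicting Step 1.

Hence $|A|\le1$, and we can choose an operator $i$ whose support contains $\bar p$ and whose rivals post below $\bar p$ almost surely. Take prices that earn $R_i$ and converge to $\bar p$. By (3) and dominated convergence,
$$R_i\le\bar p\,\big(d(\bar p)-B_{-i}\big)^+.$$
Put $x=d(\bar p)-B_{-i}$. Then $x>0$ because $R_i>0$, and $x<B_i$ because $\bar p>p^*$. This proves (10).

*3) An operator satisfying (10) has $B_i-B_{-i}>B_{th}$.* For $C\ge0$ and $Q=x+B_{-i}$,
$$\frac{\partial}{\partial x}\big[x(P(Q)-C)\big]=\frac{\varepsilon(Q)-C(1+Q)^2-x/Q}{(1+Q)^2}.\tag{11}$$
The numerator decreases strictly in $x$. If $\theta_i\le\varepsilon(B)$, then $xP(x+B_{-i})$ increases strictly on $(0,B_i]$, and (10) contradicts Step 1. So $\varepsilon(B)<\theta_i\le1$, and therefore $B>B_{th}$. By (2),
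$$B_i-B_{-i}>B\big(2\varepsilon(B)-1\big)=\frac23-\sum_{j\ge1}\frac{2(1+B)^{-j}}{(j+2)(j+3)}.$$
The right side increases in $B$ and equals $B_{th}$ at $B=B_{th}$. This proves Step 3, and with it the uniqueness claim.

*4) Existence.* We use the theorem of Simon and Zame [12]. It concerns finitely many players with compact metric strategy sets, and a bounded, upper hemicontinuous payoff correspondence with nonempty, convex, compact values. It states that some measurable selection of the correspondence defines a game with a mixed equilibrium.

Restrict prices to $[p^*,p_{\max}]$, where $p_{\max}>p^*$ is so large that $p\,d(p)<p^*\min_iB_i$ for all larger $p$. Map each price vector to the set of revenue vectors of its user equilibria. This correspondence is bounded and has a closed graph, by continuity. By Appendix A, user equilibria differ only in how the operators posting $\lambda$ divide a fixed load. Revenues are linear in that division, so the values are convex.

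The restricted game therefore has an equilibrium for some selection. Posting $p^*$ guarantees $p^*B_i$, while every excluded price earns less. Hence it is an equilibrium of Game 1. ∎

### C. Proof of Theorem 3

By (11), the game with payoffs $B_i(P(B)-C_i)$ has (6) as its only pure equilibrium. The zero vector is not an equilibrium, since $P(0+)=\infty$. We call these payoffs the Cournot payoffs.

*1) Uniqueness.* By Step 1 of Appendix B, every lease earns at least its Cournot payoff. Suppose that the equilibrium prices are not surely $p^*$. The operator in (10) could then lease $x$ instead, earn at least as much revenue, and save $C_i(B_i-x)>0$. So the equilibrium payoffs equal the Cournot payoffs, and the leases must be (6).

*2) Existence under (7).* Choose an equilibrium of Game 1 at every lease vector. At the leases (6), it is the clearing price by Theorem 1. Suppose that operator $j$ changes its lease to $B_j'>0$. Every $i\ne j$ still has
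$$B_i-B_{-i}\le B_1^c-\sum_{l\ge3}B_l^c\le B_{th}.$$
By Steps 2 and 3 of Appendix B, either the market clears or $j$ itself satisfies (10). In both cases the profit of $j$ is at most $x\big(P(x+B^c_{-j})-C_j\big)$ for some $x\le B_j'$. This is at most its Cournot profit. Leasing nothing earns zero and is no better.

*3) Nonexistence in a low-cost duopoly.* Let $C_1=C_2=C\to0$. The equation $\varepsilon(Q^c)-1/2=C(1+Q^c)^2$ forces $Q^c\to\infty$. The Cournot profits are then at most $Q^cP(Q^c)$, which tends to zero.

Let operator 2 lease $1$ instead, with $B_1^c\ge1$. Fix $p_0$ with $\xi(0,p_0)\ge2$. By (3), operator 1 sells at least $1$ at every price $p\le p_0$ that is not an atom of its rival. So $R_1\ge p_0$.

Fix $\hat p\in(0,P(1)]$ such that $p\,d(p)<p_0$ for all $p\le\hat p$. Operator 1 posts above $\hat p$ almost surely. Operator 2 can therefore sell out at $\hat p$ and earn $\hat p-C$. Since $\hat p$ does not depend on $C$, this exceeds its Cournot profit for small $C$. Uniqueness excludes all other leases.

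*4) Tariff-proofness.* By Theorem 2, the condition is $\sigma_1(Q^c)\le1/2$. This is equivalent to $Q^c\ge Q_1$, and hence to $\sum_j\sigma_j(Q_1)\ge1$. Since
$$\sigma_j(Q_1)=\frac{[\Delta-(C_j-C_1)]^+}{2\Delta},$$
we obtain (8). ∎

### D. Proof of Theorem 4

This proof and the next use nothing from Appendices A to C.

*1) The gain from a deviation.* A user who buys $yd_k$ instead of $d_k$ at price $p^*$ loses $p^*d_k\delta_k(y)$, where
$$\delta_k(y)=\frac{u_k(d_k)-u_k(yd_k)}{p^*d_k}+y-1.$$
The function $\delta_k$ is convex and nonnegative, with $\delta_k(1)=\delta_k'(1)=0$ and $\delta_k''(1)=1/\varepsilon_k$.

For a deviation, put
$$b_k=m_kd_k,\qquad x_k=\frac{w_k}{d_k},\qquad L_k=\mathbb E\,\delta_k\Big(\frac{W_k(n-m)}{d_k}\Big).$$
Let $I=B_i-\sum_kb_kx_k\ge0$ be the idle bandwidth. The participation constraint in (5) reads
$$T_k\le p^*d_k\big[x_k+L_k-\delta_k(x_k)\big].$$
With the largest admissible payments, revenue is therefore $p^*(B_i+\Gamma)$, where
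$$\Gamma=\sum_kb_kL_k-\sum_kb_k\delta_k(x_k)-I.\tag{12}$$
This identity holds for every anonymous overload rule. We must show that $\Gamma\le0$ under pro-rata sharing.

*2) Reductions.* Put $z=B_i-\sum_kb_k$, so that the rivals face demand $B_{-i}+z$. If $z\le0$, then every $L_k=0$ and $\Gamma\le0$. If $z=B_i$, nobody is served. So assume $0<z<B_i$.

We may also assume that every $x_k\ge1$. If $\sum b_kx_k\le\sum b_k$, replace every $x_k$ by $1$. Otherwise replace $x_k$ by $1+\beta(x_k-1)^+$, where $\beta\in(0,1]$ is chosen to preserve $\sum b_kx_k$. Both changes keep feasibility, and neither increases $I$ or any $\delta_k(x_k)$. We now have
$$\sum_kb_k(x_k-1)=z-I\ge0.$$

*3) Bounds on the losses.* Let $h(y)=(y-1)^2/(2y)$, so that $h(1)=h'(1)=0$ and $h''(y)=y^{-3}$. By Assumption 1, $y^3\delta_k''(y)$ is nondecreasing. Integrating twice from $1$ gives
$$\delta_k(y)\le\frac{h(y)}{\varepsilon_k}\quad(0<y\le1),\qquad\delta_k(y)\ge\frac{h(y)}{\varepsilon_k}\quad(y\ge1).$$

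Put $X=\sum_kb_k/\varepsilon_k$ and $Y=\sum_kb_kx_k\varepsilon_k$. The rivals' scaling factor is $B_{-i}/(B_{-i}+z)$. Therefore
$$\sum_kb_kL_k\le\frac{Xz^2}{2B_{-i}(B_{-i}+z)}\le\frac{Xz^2}{2B_{-i}^2}.\tag{13}$$
By the Cauchy–Schwarz inequality,
$$\sum_kb_k\delta_k(x_k)\ge\sum_k\frac{b_k(x_k-1)^2}{2x_k\varepsilon_k}\ge\frac{(z-I)^2}{2Y}.\tag{14}$$

*4) Comparison.* We use the Kantorovich inequality and recall its proof. Let $\underline\varepsilon$ and $\bar\varepsilon$ be the extreme elasticities. Every class satisfies
$$\varepsilon_k+\underline\varepsilon\bar\varepsilon/\varepsilon_k\le\underline\varepsilon+\bar\varepsilon.$$
Multiply by $b_kx_k$ and sum. Since $x_k\ge1$ and $\sum b_kx_k\le B_i$,
$$2\sqrt{\underline\varepsilon\bar\varepsilon XY}\le Y+\underline\varepsilon\bar\varepsilon X\le(\underline\varepsilon+\bar\varepsilon)B_i.$$
Hence
$$\sqrt{XY}\le\frac{1+\kappa}{2\sqrt\kappa}\,B_i\le B_{-i},$$
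where the last inequality is exactly the hypothesis $\theta_i\le\theta^*(\kappa)$.

Thus $1/Y\ge X/B_{-i}^2$. Substituting (13) and (14) into (12) gives
$$\Gamma\le\frac{X}{2B_{-i}^2}\big[z^2-(z-I)^2\big]-I\le\Big(\frac{Xz}{B_{-i}^2}-1\Big)I.$$
Finally, $\varepsilon_k\ge1/4$ gives $Xz\le4(B_i-z)z\le B_i^2\le B_{-i}^2$. So $\Gamma\le0$.

A cartel can do no better than one operator holding all of its bandwidth. ∎

### E. Proofs of Theorems 5 and 2

The case $\theta_i=1$ was noted after Definition 3, so assume $\theta_i<1$. Put $D_k=n_kd_k$, so that $\sum_kD_k=B$.

*1) A test for profitability.* We claim that operator $i$ has a profitable deviation under every anonymous rule if there are numbers $\alpha_k\in(0,1)$ with
$$\sum_k\alpha_kD_k=B_i,\qquad F(\alpha):=\sum_kD_k\varepsilon_k\Big(\frac1{\alpha_k}-2\Big)<0.\tag{15}$$

For small $z>0$, choose the masses so that $b_k=(1-z/B_i)\alpha_kD_k$. The demands left to the rivals are $c_k=D_k-b_k>0$, and they sum to $B_{-i}+z$. Put
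$$H=\sum_kb_k\varepsilon_k,\qquad H'=\sum_k\frac{c_k^2\varepsilon_k}{b_k},\qquad x_k=1+\frac{z\varepsilon_k}{H}.$$
Then $I=0$, and Taylor's formula gives
$$\sum_kb_k\delta_k(x_k)=\frac{z^2}{2H}+o(z^2).$$

Let $y_k=\mathbb EW_k/d_k\le1$. Feasibility of the rule gives $\sum_kc_k(1-y_k)\ge z$. Choose $\tau_k\in[0,1-y_k]$ with $\sum_kc_k\tau_k=z$. Then $\tau_k\le z/c_k=O(z)$, uniformly over all rules. By Jensen's inequality, and because $\delta_k$ decreases on $[0,1]$,
$$L_k\ge\delta_k(y_k)\ge\delta_k(1-\tau_k)=\frac{\tau_k^2}{2\varepsilon_k}+o(z^2).$$
The Cauchy–Schwarz inequality gives $z^2\le H'\sum_kb_k\tau_k^2/\varepsilon_k$. By (12),
$$\Gamma\ge\frac{z^2}2\Big(\frac1{H'}-\frac1H\Big)+o(z^2).$$
As $z\to0$, both $H$ and $H'$ have positive limits, and
$$H'-H\to\sum_kD_k\varepsilon_k\Big(\frac{(1-\alpha_k)^2}{\alpha_k}-\alpha_k\Big)=F(\alpha)<0.$$
So $\Gamma>0$ for small $z$, which proves the claim.

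*2) Part (a).* Take $\alpha_k=\theta_i$ for all $k$. Then (15) holds.

*3) Part (b).* Let $\mu=\sum_kD_k\varepsilon_k/B$ and $\alpha_k=\frac12+\eta(\varepsilon_k-\mu)$. The equality in (15) holds, and
$$F(\alpha)=-4\eta\sum_kD_k(\varepsilon_k-\mu)^2+O(\eta^2).$$
Since $\kappa>1$, this is negative for small $\eta>0$.

*4) Part (c).* Put $r=\sqrt\kappa$, and take two classes with
$$\varepsilon_1=1,\qquad\varepsilon_2=r^2,\qquad D_1=\frac{rB}{1+r},\qquad D_2=\frac B{1+r}.$$
To realize them, use (2) to choose $d_k$ with $\varepsilon(d_k)=\varepsilon_k$. Set $g_k=1$, $a_k=1/P(d_k)$, and $n_k=D_k/d_k$. The clearing price is then $1$.

The point $\alpha^0=\big(\frac1{1+r},\frac r{1+r}\big)$ satisfies
$$\sum_k\alpha_k^0D_k=\theta^*(\kappa)B,\qquad F(\alpha^0)=\frac B{1+r}\big[r(r-1)+r(1-r)\big]=0.$$
For $\theta^*(\kappa)<\theta_i<1$, move from $\alpha^0$ toward $(1,1)$ until $\sum_k\alpha_kD_k=B_i$. The function $F$ decreases strictly in each coordinate, so (15) holds. This proves Theorem 5.

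*5) Theorem 2.* Standard users satisfy Assumption 1 with $\kappa=1$, and $\theta^*(1)=1/2$. Apply Theorem 4 and Theorem 5(a). ∎

### F. Proof of Proposition 2

(a) Operator $i$ offers class $k$ the bandwidth $d_k$ for a payment strictly between $p^*d_k$ and $u_k(d_k)$. All users try the rivals first, and the rivals serve demand $B_{-i}$. The refused users have total demand $B_i$, and they accept the offer. Revenue exceeds $p^*B_i$.

(b) Take two classes with $g_1<g_2$, so that $d_1<d_2$. Choose their masses so that $n_2d_2<B_i$, which implies $n_1d_1>B_{-i}$. For small $\eta>0$, operator $i$ leaves to the rivals a mass $\eta$ of class 2 and a mass $B_{-i}/d_1-\eta$ of class 1. The rivals' cap is then exactly $d_1$.

Operator $i$ gives every remaining user her demand, which leaves idle bandwidth $I=\eta(d_2-d_1)$. By (12),
$$\Gamma=(n_2-\eta)\,d_2\,\delta_2(d_1/d_2)-\eta(d_2-d_1),$$
and this is positive for small $\eta$. ∎
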